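# Exchange inequalities and the stability of parametric equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdan and Kolumbán proved that limits of solutions of parametric equilibrium problems solve the limit problem, under a Mosco-type convergence of the constraint terms, a closeness condition on the bifunctions, and topological pseudomonotonicity. We extend their theorem, in topological spaces, by means of exchange inequalities. We then remove both the Mosco convergence and the pseudomonotonicity for scalar Leray–Lions problems whose constraint terms consist of obstacles and nonnegative convex integrals of order zero. Assume that the coefficients H-converge, that the principal parts satisfy a uniform Lipschitz condition in the unknown, and that the constraint terms are bounded along some bounded sequence. Then a subsequence has a limit problem of the same type, whose constraint term is independent of the lower order terms and of the data. The operators need not be monotone or have a potential, and the lower order terms may have critical Sobolev growth.

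*Key words and phrases.* Equilibrium problems, Mosco convergence, pseudomonotonicity, H-convergence, varying obstacles.

## 1. Introduction

Equilibrium problems give a common form to variational inequalities, minimum problems and Nash games. Let $(X,\sigma)$ be a Hausdorff space, and let $f,f_n\colon X\times X\to\mathbb R$ and $\Phi,\Phi_n\colon X\times X\to\mathbb R\cup\{\infty\}$. We study the problems

(EP) Find $a\in X$ with $f(a,b)+\Phi(a,b)\ge\Phi(a,a)$ for all $b\in X$;

(EP)$_n$ Find $a_n\in X$ with $f_n(a_n,b)+\Phi_n(a_n,b)\ge\Phi_n(a_n,a_n)$ for all $b\in X$.

Their solution sets are $S(\infty)$ and $S(n)$. The stability question reads:

(Q) Does the $\sigma$-limit of a sequence $a_n\in S(n)$ belong to $S(\infty)$?

After work of Lignola and Morgan [23], Bogdan and Kolumbán [7, Theorem 2.2] gave a positive answer when the limit $a$ satisfies $\Phi(a,a)<\infty$ and, for some topology $\tau\supseteq\sigma$:

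- (a) $\liminf_n\Phi_n(a_n,a_n)\ge\Phi(a,a)$;
- (b) every $b$ is the $\tau$-limit of a sequence with $\limsup_n\Phi_n(a_n,b_n)\le\Phi(a,b)$;
- (C) $\liminf_n(f(a_n,b)-f_n(a_n,b_n))\ge0$ whenever $b_n\to b$ in $\tau$;
- (d) $f$ is topologically pseudomonotone: if $x_n\to x$ in $\sigma$ and $\liminf_nf(x_n,x)\ge0$, then $\limsup_nf(x_n,b)\le f(x,b)$ for all $b$.

Later abstract results, such as [8] and [21], also rest on pseudomonotonicity. The hypotheses above imply $\liminf_nf(a_n,a)\ge0$, which forces norm convergence for a strongly monotone variational inequality. They therefore exclude solutions whose gradients oscillate or concentrate. Moreover, (d) can fail for terms of critical growth.

For elliptic problems more is known in three separate situations.

1. Fixed or Mosco convergent obstacles are combined with G-convergent monotone operators in [4], [16], [22], and with terms of natural growth in [6].
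2. Arbitrary obstacles produce an additional term in the limit, as in [14]. Its general form is known for minimum problems, through $\Gamma$-convergence [1], [15], [17].
3. For operators without a potential, general compactness theorems are known for Dirichlet problems in varying domains [10], [12], [18].

We know of no such theorem for arbitrary obstacles and operators without a potential.

We improve the theorem of [7] in two steps. Theorem 2.2 contains it in full generality, and requires control of $f_n$ only at test points obtained by an exchange. Theorem 2.5, the principal result, concerns Leray–Lions problems, the main application in [7], with local convex constraint terms. Under the structure conditions stated there, it dispenses with (a), (b) and (d), and replaces (C) by H-convergence. The limit $\Phi$ is constructed along a subsequence instead of being assumed to exist.

Section 2 contains the two theorems and their proofs. Section 3 treats quasiequilibrium problems, variational inequalities with critical growth, and arbitrary sequences of obstacles.

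## 2. Main results

### 2.1. Topological spaces

**Definition 2.1.** A map $E\colon X\times X\to X\times X$ is an *exchange* if, for all $n,x,y$, the pair $(c,d)=E(x,y)$ satisfies
$$\Phi_n(x,c)+\Phi_n(x,d)\le\Phi_n(x,x)+\Phi_n(x,y).$$

The swap $E(x,y)=(y,x)$ is always an exchange.

**Theorem 2.2.** *Let $a_n\in S(n)$ be $\sigma$-convergent to $a$, with $\Phi(a,a)<\infty$. To each $b$ with $\Phi(a,b)<\infty$ assign a sequence $(b_n)$ and exchanges $E_k^b$, $k\in\mathbb N$. Put*
$$(c^b_{kn},d^b_{kn})=E^b_k(a_n,b_n),\qquad \Lambda(b)=\liminf_k\liminf_nf_n(a_n,c^b_{kn}).$$
*Suppose that for each such $b$:*

- (a\*) $\liminf_k\liminf_n\Phi_n(a_n,d^b_{kn})\ge\Phi(a,a)$;
- (b\*) $\limsup_n\Phi_n(a_n,b_n)\le\Phi(a,b)$;
- (c\*) $\Lambda(a)\ge0$ *implies* $\Lambda(b)\le f(a,b)$.

*Then $a\in S(\infty)$.*

*Proof.* Let $\Phi(a,b)<\infty$. For large $n$ the value $\Phi_n(a_n,b_n)$ is finite. By (EP)$_n$ so is $\Phi_n(a_n,a_n)$, and hence so are all terms of the exchange inequality. Thus
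$$f_n(a_n,c^b_{kn})\ge\Phi_n(a_n,a_n)-\Phi_n(a_n,c^b_{kn})\ge\Phi_n(a_n,d^b_{kn})-\Phi_n(a_n,b_n).$$
By (a\*) and (b\*), $\Lambda(b)\ge\Phi(a,a)-\Phi(a,b)$. In particular $\Lambda(a)\ge0$, and (c\*) gives $f(a,b)\ge\Phi(a,a)-\Phi(a,b)$. □

**Remark 2.3.** The theorem of [7] is the case of the swap, with $b_n$ taken from (b). Then (a\*) is (a). If $\Lambda(a)\ge0$, condition (C) gives $\liminf_nf(a_n,a)\ge0$. Hence (C) and (d) give $\Lambda(b)\le\limsup_nf(a_n,b)\le f(a,b)$.

### 2.2. Constraint terms that need not converge

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $1<p<\infty$, and $X=V=W^{1,p}(\Omega)$ with the weak topology. Fix $\rho\in[p,\infty)$ with $V\subset L^\rho(\Omega)$. The critical exponent is allowed when $p<N$. Primes on exponents denote conjugates. We write $\operatorname{med}$ for the median of three numbers and $T_\delta(t)=\operatorname{med}(-\delta,t,\delta)$.

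"Quasi everywhere" (q.e.) refers to the Sobolev $p$-capacity of $\mathbb R^N$; see [20, Chapter 4]. Elements of $V$ are identified with their quasicontinuous representatives on $\overline\Omega$. Inequalities between them that hold a.e. hold q.e., and norm convergent sequences have q.e. convergent subsequences.

Let $\mathcal L$ be the class of functionals
$$\varphi(v)=\begin{cases}\displaystyle\int_{\overline\Omega}j(x,v(x))\,d\mu&\text{if }\psi^-\le v\le\psi^+\text{ q.e.},\\ \infty&\text{otherwise.}\end{cases}$$
Here $\psi^\pm\colon\overline\Omega\to[-\infty,\infty]$ are arbitrary, and $\mu\ge0$ is a Borel measure vanishing on sets of capacity zero. The Borel function $j\colon\overline\Omega\times\mathbb R\to[0,\infty]$ is convex and lower semicontinuous in its second variable.

These functionals are convex and lower semicontinuous. They include thin and bilateral obstacles, Dirichlet conditions on arbitrary sets, and friction terms. Pointwise convexity and $j\ge0$ give, for $u,v,z\in V$ and $0<t\le1$,
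$$\varphi(u+z)+\varphi(v-z)\le\varphi(u)+\varphi(v)\quad\text{if $z$ lies pointwise between $0$ and }v-u,\tag{2.1}$$
$$\varphi(u+z)\le\varphi(u)+t\varphi(v)\quad\text{if $z$ lies pointwise between $0$ and }t(v-u).\tag{2.2}$$

We take $\Phi_n(u,v)=\varphi_n(v)$, $\Phi(u,v)=\varphi(v)$ and
$$f_n(u,v)=\int_\Omega\big[A_n(x,u,\nabla u)\cdot\nabla(v-u)+B_n(x,u,\nabla u)(v-u)\big]dx-\langle g_n,v-u\rangle,$$
with $g_n\in V^*$. The Carathéodory functions $A_n,B_n$ always satisfy the following conditions for a.e. $x$, where $\alpha,c>0$ and $0\le\kappa\in L^p$ do not depend on $n$.

- (P1) The sequences $A_n(x,\cdot,\cdot)$ and $B_n(x,\cdot,\cdot)$ are equicontinuous on compact sets.
- (P2) At every $(s,\xi)$,
$$|A_n|\le c(\kappa+|s|+|\xi|)^{p-1},\quad A_n\cdot\xi\ge\alpha|\xi|^p-c(\kappa+|s|)^p,\quad |B_n|^{\rho'}\le c(\kappa^p+|s|^\rho+|\xi|^p).$$
- (P3) For every $R>1$, the infimum of $(A_n(x,s,\xi)-A_n(x,s,\bar\xi))\cdot(\xi-\bar\xi)$ over all $n$ and all $|s|,|\xi|,|\bar\xi|\le R$ with $|\xi-\bar\xi|\ge1/R$ is positive.

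Where stated, we also assume

- (P4) $|A_n(x,s,\xi)-A_n(x,\bar s,\xi)|\le c|s-\bar s|(\kappa+|s|+|\bar s|+|\xi|)^{p-1}$.

The bifunction $f$ is defined in the same way from $g\in V^*$ and Carathéodory functions $A,B$ obeying upper bounds as in (P2). We omit the variable $x$ when possible.

**Definition 2.4.** The pairs $(A_n,B_n)$ *H-converge* to $(A,B)$ if for each $u\in V$ there are correctors $\chi_n\rightharpoonup0$ in $W_0^{1,p}(\Omega)$ such that

- $H_n:=A_n(u,\nabla u+\nabla\chi_n)\rightharpoonup A(u,\nabla u)$ in $L^{p'}$;
- $\operatorname{div}H_n$ converges strongly in $W^{-1,p'}(\Omega)$;
- $B_n(u,\nabla u+\nabla\chi_n)\rightharpoonup B(u,\nabla u)$ in $L^{\rho'}$.

When $B_n=B=0$ we say that $A_n$ H-converges to $A$.

This is the corrector form of the usual convergence of homogenization theory; see [13], [25] for compactness theorems. Pointwise convergent coefficients satisfy it with $\chi_n=0$.

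Recall that $\varphi_n$ *Mosco converges* to $\varphi$ if $v_n\rightharpoonup v$ implies $\liminf_n\varphi_n(v_n)\ge\varphi(v)$, and every $v$ has a recovery sequence, that is, $v_n\to v$ in norm with $\varphi_n(v_n)\to\varphi(v)$.

**Theorem 2.5.** *Let $A_n$ satisfy* (P1)–(P3) *and H-converge to $A$. Let $\varphi_n\in\mathcal L$, and suppose that $\sup_n\varphi_n(v_n^0)<\infty$ for some bounded sequence $(v_n^0)$ in $V$.*

(i) *If* (P4) *holds, there are an infinite set $\mathcal N\subset\mathbb N$ and a proper functional $\varphi\in\mathcal L+V^*$ with the following property.*

> (S) *Let $(B_n)$ be any sequence satisfying* (P1), (P2) *such that $(A_n,B_n)$ H-converges to $(A,B)$, and let $g_n\to g$ in $V^*$. If $u_n\in S(n)$ and $u_n\rightharpoonup u$ along a subsequence of $\mathcal N$, then $u\in S(\infty)$.*

(ii) *Suppose in addition that $A$ is monotone in $\xi$ and satisfies* (P4). *Then, for $B_n=B=0$ and any $g$, each element of $S(\infty)$ is the weak limit of solutions $u_n\in S(n)$, $n\in\mathcal N$, for suitable $g_n\to g$. Moreover, up to an additive constant, $\varphi$ is the only proper convex lower semicontinuous functional with property* (S) *for this $\mathcal N$.*

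(iii) *If $\varphi_n$ Mosco converges to a proper lower semicontinuous functional $\varphi$, then* (S) *holds with this $\varphi$ and $\mathcal N=\mathbb N$. Here* (P4) *is not needed.*

The idea is to compare two sequences of solutions through (2.1). Their limit reactions turn out to be ordered pointwise in the same way as the limit solutions. A monotone relation on the real line has a convex potential, and this produces $\varphi$ although the operators have no potential.

### 2.3. Four lemmas

We use two consequences of (P1) and (P3). Let $(s_n,\xi_n)$ and $(\bar s_n,\bar\xi_n)$ be bounded in $L^p$, and consider convergence in measure on a fixed measurable set.

- (M1) If $(s_n-\bar s_n,\xi_n-\bar\xi_n)\to0$, then $A_n(s_n,\xi_n)-A_n(\bar s_n,\bar\xi_n)\to0$, and likewise for $B_n$.
- (M2) If $(A_n(s_n,\xi_n)-A_n(s_n,\bar\xi_n))\cdot(\xi_n-\bar\xi_n)\to0$, then $\xi_n-\bar\xi_n\to0$.

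Indeed, outside sets of measure $O(R^{-p})$ all arguments are bounded by $R$, and there (P1), (P3) provide moduli depending only on $x$ and $R$.

Given $u_n\in V$, $\beta_n\in L^{\rho'}$ and $g_n\in V^*$, define the flux $F_n$ and the reaction $r_n\in V^*$ by
$$F_n=A_n(u_n,\nabla u_n),\qquad\langle r_n,z\rangle=\langle g_n,z\rangle-\int_\Omega(F_n\cdot\nabla z+\beta_nz).$$
For $\beta_n=B_n(u_n,\nabla u_n)$, the relation $u_n\in S(n)$ means $r_n\in\partial\varphi_n(u_n)$.

Call a sequence $(u_n,\beta_n,g_n)$, indexed by an infinite subset of $\mathbb N$, *admissible* if $r_n\in\partial\varphi_n(u_n)$, $g_n\to g$ in $V^*$, and
$$(u_n,F_n,\beta_n)\rightharpoonup(u,F,\beta)\quad\text{in }V\times(L^{p'})^N\times L^{\rho'}.$$
Its *limit pair* is $(u,r)$, where $r$ is the weak limit of $r_n$. Along such a sequence $\varphi_n(u_n)\le\varphi_n(v^0_n)+\langle r_n,u_n-v_n^0\rangle$ is bounded.

**Lemma 2.6.** *In Definition 2.4, $|\nabla\chi_n|^p$ and $|H_n|^{p'}$ are equi-integrable. If $\theta_n$ is bounded in $L^\infty$ and converges in measure, and $z_n\rightharpoonup0$ in $V$, then $\int_\Omega\theta_nH_n\cdot\nabla z_n\to0$.*

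*Proof.* By the decomposition lemma [19, Lemma 1.2], every subsequence has a further one along which there are $w_n\in V$ with $|\nabla w_n|^p$ equi-integrable and $|\{w_n\ne\chi_n\}|\to0$. Then $w_n\rightharpoonup0$. Multiply $w_n$ by cutoffs $\zeta_n\in C_c^\infty(\Omega;[0,1])$, with $|\{\zeta_n\neq1\}|\to0$ so slowly that $w_n\nabla\zeta_n\to0$ in $L^p$. In this way we may assume $w_n\in W_0^{1,p}(\Omega)$.

Put $Z_n=\{w_n\ne\chi_n\}$. Testing $\operatorname{div}H_n$ with $\chi_n-w_n$ gives
$$\int_{Z_n}H_n\cdot\nabla(u+\chi_n)=\int_{Z_n}H_n\cdot\nabla(u+w_n)+o(1)\to0.$$
By (P2), $\int_{Z_n}|\nabla\chi_n|^p\to0$. As the initial subsequence was arbitrary, the first assertion follows.

By equi-integrability we may replace $\theta_n$ by a fixed $\theta\in C_c^\infty(\Omega)$, with an arbitrarily small error in the limit. Then
$$\int\theta H_n\cdot\nabla z_n=-\langle\operatorname{div}H_n,\theta z_n\rangle-\int z_nH_n\cdot\nabla\theta\to0.\qquad\square$$

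The next lemma adapts the truncation argument of Boccardo and Murat [5].

**Lemma 2.7.** *Let $(A_n,B_n)$ H-converge to $(A,B)$, $g_n\to g$, $u_n\in S(n)$ and $u_n\rightharpoonup u$. Let $v_n\rightharpoonup v$ with $\sup_n\varphi_n(v_n)<\infty$. Then, on the set $\{v\ne u\}$,*
$$F_n\rightharpoonup A(u,\nabla u)\ \text{ in }L^{p'},\qquad B_n(u_n,\nabla u_n)\rightharpoonup B(u,\nabla u)\ \text{ in }L^{\rho'}.$$

*Proof.* Let $y_n=u+\chi_n$, where $\chi_n$ are the correctors of $u$. For $0<\delta\le1/2$ put
$$\theta_n=\min\{1,(v_n-u_n)^+\},\qquad z_n=\theta_n\big(\delta+T_\delta(y_n-u_n)\big).$$
Since $0\le z_n\le2\delta(v_n-u_n)^+$, inequality (2.2) gives $\langle r_n,z_n\rangle\le C\delta$. Here and below $C$ is independent of $\delta$.

In $\langle r_n,z_n\rangle$ the terms containing $\beta_n$ and $\nabla\theta_n$ are $O(\delta)$. So is the limit of $\langle g_n,z_n\rangle$, because $z_n\rightharpoonup\delta\min\{1,(v-u)^+\}$. Hence
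$$\limsup_n\int\theta_nF_n\cdot\nabla T_\delta(u_n-y_n)\le C\delta.$$
By (M1), Lemma 2.6 and Vitali's theorem, $A_n(u_n,\nabla y_n)-H_n\to0$ in $L^{p'}$. Put
$$D_n=(F_n-A_n(u_n,\nabla y_n))\cdot\nabla(u_n-y_n)\ge0.$$
Since $T_\delta(u_n-y_n)\rightharpoonup0$, Lemma 2.6 yields
$$\limsup_n\int_{\{|u_n-y_n|<\delta\}}\theta_nD_n\le C\delta.$$
As $u_n-y_n\to0$ in measure and $\delta$ is arbitrary, $D_n\to0$ in measure on $\{v>u\}$. On $\{v<u\}$ argue in the same way with $\theta_n=\min\{1,(u_n-v_n)^+\}$ and $z_n=\theta_n(-\delta+T_\delta(y_n-u_n))$.

By (M2) and (M1), the differences $F_n-H_n$ and $B_n(u_n,\nabla u_n)-B_n(u,\nabla y_n)$ tend to zero in measure on $\{v\ne u\}$. Being bounded in $L^{p'}$ and $L^{\rho'}$, they tend to zero weakly there. □

The logarithmic cutoff in the next proof comes from comparison arguments for quasilinear equations; compare [11].

**Lemma 2.8.** *Assume* (P4). *Let $(u_n,\beta_n,g_n)$ and $(\bar u_n,\bar\beta_n,\bar g_n)$ be admissible sequences with the same index set and limit pairs $(u,r)$, $(\bar u,\bar r)$. Then*
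$$\langle\bar r-r,z\rangle\ge0\quad\text{for all }z\in V\text{ with }0\le z\le(\bar u-u)^+.\tag{2.3}$$
*If $g=\bar g$, then also*
$$\int_{\{\bar u>u\}}(\bar\beta-\beta)\le0.\tag{2.4}$$

*Proof.* Put $w_n=\bar u_n-u_n$ and $w=\bar u-u$. For $0<\varepsilon<1$ let $\delta=1/\log(1/\varepsilon)$. Define $\eta(t)=0$ for $t\le\varepsilon^2$, $\eta(t)=\delta\log(t/\varepsilon^2)$ on $[\varepsilon^2,\varepsilon]$, and $\eta(t)=1$ for $t\ge\varepsilon$. Then $\eta'\ge0$ and $|t|\eta'(t)\le\delta$.

Let $0\le z\in V\cap L^\infty$. A small positive multiple of $z\eta(w_n)$ lies between $0$ and $w_n$. Adding the two subgradient inequalities and using (2.1), we obtain
$$\langle\bar r_n-r_n,z\eta(w_n)\rangle\ge0.$$
Monotonicity in $\xi$ and (P4) give $(\bar F_n-F_n)\cdot\nabla w_n\ge-|w_n|h_n$, with $h_n\ge0$ bounded in $L^1$. Hence
$$\int z\eta'(w_n)(\bar F_n-F_n)\cdot\nabla w_n\ge-C\delta\|z\|_\infty.$$
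The remaining terms pass to the limit. Indeed, $\eta(w_n)\nabla z$ converges strongly in $L^p$, while $z\eta(w_n)$ converges weakly in $V$ and strongly in $L^\rho$. We get
$$\langle\bar g-g,z\eta(w)\rangle-\int\eta(w)\big[(\bar F-F)\cdot\nabla z+(\bar\beta-\beta)z\big]\ge-C\delta\|z\|_\infty.$$

Let $\varepsilon\to0$. For $g=\bar g$ and $z=1$ this gives (2.4). If $z\le w^+$, then $z$ and $\nabla z$ vanish a.e. on $\{w\le0\}$, and $|z\eta'(w)|\le\delta$. Thus $z\eta(w)\to z$ in $V$, and (2.3) follows for bounded $z$. Truncation gives the general case. □

**Lemma 2.9.** *Let $\mathcal G\subset V\times V^*$ be a nonempty set, any two elements of which satisfy* (2.3). *Let $(u^i,r^i)_{i\ge0}$ be a norm dense sequence in $\mathcal G$, and let $U=\bigcup_i\{u^i\ne u^0\}$. Then there is $\varphi\in\mathcal L+V^*$ such that $\mathcal G\subset\partial\varphi$ and every $v\in\operatorname{dom}\varphi$ equals $u^0$ q.e. outside $U$.*

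*Proof.* By translation assume $u^0=0$ and $r^0=0$. Fix finite Borel representatives and put $\omega_m=\min\{1,\sum_{i\le m}|u^i|\}$. Then $U=\bigcup_m\{\omega_m>1/m\}$.

*Step 1: order bounds.* Say that $r\in V^*$ is *bounded on* $w\ge0$ if it is bounded on $\{z\in V:|z|\le w\}$. If this holds for $w$ and $\bar w$, it holds for $w+\bar w$: split $z$ into $\operatorname{med}(-w,z,w)$ and the remainder.

By (2.3), $r^i-r^l$ is bounded on the positive and negative parts of $u^i-u^l$, hence on $|u^i-u^l|$. So $r^i$ is bounded on $|u^i|$, and $r^i=(r^i-r^l)+r^l$ is bounded on $\min\{|u^l|,|u^i-u^l|\}$. The sum of these two functions dominates $|u^l|$. Thus every $r^i$ is bounded on every $\omega_m$.

*Step 2: densities.* By Step 1 and the Riesz theorem there are finite signed measures $\nu_{im}$ on $\overline\Omega$ with
$$\langle r^i,\theta\omega_m\rangle=\int\theta\,d\nu_{im}\tag{2.5}$$
for Lipschitz $\theta$. The left side is continuous along sequences of functions $\theta$ that converge in $V$ and are bounded in $L^\infty$.

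For a compact set $K$ of capacity zero there are Lipschitz functions $0\le\theta_l\le1$ tending to $0$ in $V$ and to $1_K$ pointwise. Hence $\nu_{im}(K)=0$, and by regularity $|\nu_{im}|$ vanishes on sets of capacity zero. Approximating in $V$ and q.e. by uniformly bounded Lipschitz functions, we extend (2.5) to all $\theta\in V\cap L^\infty$. In particular $\omega_l\nu_{im}=\omega_m\nu_{il}$.

Let $\mu$ be the restriction to $U$ of $\sum c_{im}|\nu_{im}|$, with $c_{im}>0$ chosen to make it finite. The last identity provides Borel functions $q^i$, with $q^0=0$, such that $\nu_{im}=q^i\omega_m\mu$ on $\{\omega_m>0\}$.

Let $I$ be the space of $z\in V\cap L^\infty$ that vanish q.e. on $\{\omega_m\le1/m\}$ for some $m$. Taking $\theta=z/\max\{\omega_m,1/m\}$ in (2.5), we find for $z\in I$ that
$$q^iz\in L^1(\mu),\qquad\langle r^i,z\rangle=\int q^iz\,d\mu.\tag{2.6}$$

*Step 3: extension of* (2.6). Let $w\in V$ vanish q.e. outside $U$. We claim that $w$ is the limit in $V$ of functions $z_l\in I$ lying between $0$ and $w$. It suffices to treat bounded $w\ge0$.

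Choose an open set $O$ of capacity less than $\varepsilon$ such that, on $\overline\Omega\setminus O$, the functions $w$ and $\omega_m$ are all continuous and $w$ vanishes outside $U$. Choose $0\le\zeta\le1$ with $\zeta=1$ on $O$ and $\|\zeta\|_V^p\le C\varepsilon$. The compact set $\{w\ge\varepsilon\}\setminus O$ lies in one of the increasing sets $\{\omega_m>1/m\}$. Hence $(w-\varepsilon)^+(1-\zeta)\in I$, and these functions tend to $w$ as $\varepsilon\to0$. This proves the claim.

Suppose also that one of $(q^iw)^\pm$ is $\mu$-integrable. We argue as Brézis and Browder [9]. We may assume $z_l\to w$ q.e. We have $(q^iz_l)^\pm\le(q^iw)^\pm$, and $\int q^iz_l\,d\mu$ is bounded. By Fatou's lemma the other part of $q^iw$ is integrable as well. Dominated convergence now gives (2.6) for $w$.

*Step 4: the potential.* Apply (2.3) and (2.6) to
$$z=\theta\min\{1,(u^i-u^l)^+\}(\omega_m-1/m)^+,$$
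for all $m$ and all Lipschitz $0\le\theta\le1$. This gives $q^i\ge q^l$ $\mu$-a.e. on $\{u^i>u^l\}$. Redefine all $q^i$ as zero on the union of the exceptional sets and outside $U$. Put
$$\gamma(x,t)=\begin{cases}\sup\{q^i(x):u^i(x)<t\},&t>0,\\ \inf\{q^i(x):u^i(x)>t\},&t<0,\end{cases}\qquad j(x,t)=\int_0^t\gamma(x,s)\,ds.$$
The function $\gamma(x,\cdot)$ is nondecreasing. For each $i$ it is at most $q^i(x)$ to the left of $u^i(x)$, and at least $q^i(x)$ to the right. Hence $j$ is Borel and nonnegative, it is convex and lower semicontinuous in $t$, and
$$0\le j(x,u^i)\le q^iu^i,\qquad q^i(t-u^i)\le j(x,t)-j(x,u^i).$$

Set $\varphi(v)=\int j(x,v)\,d\mu$ if $v=0$ q.e. outside $U$, and $\varphi(v)=\infty$ otherwise. Then $\varphi\in\mathcal L$. Step 3 with $w=u^i$ shows that $\varphi(u^i)<\infty$. For $v\in\operatorname{dom}\varphi$, Step 3 with $w=v-u^i$ gives
$$\langle r^i,v-u^i\rangle\le\varphi(v)-\varphi(u^i).$$
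Since the graph of $\partial\varphi$ is norm closed, it contains $\mathcal G$. □

### 2.4. Proof of Theorem 2.5

We first record an existence statement. Fix $v\in V$, $g_n=g$ and
$$B_n(x,s)=\lambda|s-v(x)|^{p-2}(s-v(x)),\tag{2.7}$$
with $\lambda$ large. The corresponding Leray–Lions operators are bounded and pseudomonotone. By (P2), $-f_n(u,v_n^0)\ge c_1\|u\|^p-C$, with $c_1>0$ and $C$ independent of $n$. A coercive variational inequality with such an operator and a proper convex lower semicontinuous functional is solvable [24, Chapter 2, §8]. So (EP)$_n$ has solutions, and they are bounded because $\varphi_n\ge0$.

(i) Let $Y_m$ be the product of the closed ball of radius $m$ in $V\times(L^{p'})^N\times L^{\rho'}$, with the weak topology, and of $V^*$ with the norm topology. It is separable and metrizable. Let $G_n^m$ consist of the points $(u,A_n(u,\nabla u),\beta,g)\in Y_m$ whose reaction belongs to $\partial\varphi_n(u)$.

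Every sequence of subsets of a separable metric space has a subsequence whose upper and lower Kuratowski limits agree [2, Theorem 1.1.7]. By a diagonal argument, choose $\mathcal N$ so that this holds for $(G_n^m)_{n\in\mathcal N}$ for every $m$.

Let $\mathcal G$ be the set of limit pairs of admissible sequences indexed by infinite subsets of $\mathcal N$. It is nonempty by the existence statement. By the choice of $\mathcal N$, each element of $\mathcal G$ is also the limit pair of an admissible sequence indexed by *all* large $n\in\mathcal N$. So Lemma 2.8 applies to any two elements. Let $u^i$, $U$ and $\varphi$ be as in Lemma 2.9.

Let $u_n\rightharpoonup u$ be as in (S). Along a subsequence $(u_n,B_n(u_n,\nabla u_n),g_n)$ is admissible, so its limit pair satisfies $r\in\partial\varphi(u)$. Apply Lemma 2.7, taking for $v_n$ the first components of an admissible sequence with limit $u^i$. This gives
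$$F=A(u,\nabla u),\qquad\beta=B(u,\nabla u)\qquad\text{a.e. on }\bigcup_{i\ge0}\{u^i\ne u\}\supset U.$$
For $v\in\operatorname{dom}\varphi$, both $v-u$ and its gradient vanish a.e. outside $U$. Therefore
$$f(u,v)=-\langle r,v-u\rangle\ge\varphi(u)-\varphi(v),$$
that is, $u\in S(\infty)$.

(ii) Let $v$ solve (EP) with $B=0$ and datum $g$. Let $u_n$, $n\in\mathcal N$, solve the problems with the term (2.7). By (i), any weak subsequential limit $u$ solves the limit problem with this term. So does $v$.

The proof of Lemma 2.8 used only the growth bound, monotonicity in $\xi$, (P4) and (2.1). It therefore applies to $A$, $\varphi$ and the constant sequences $u$, $v$. Using (2.4) in both directions gives $\lambda\int|u-v|^{p-1}\le0$. Hence $u_n\rightharpoonup v$. These functions solve (EP)$_n$ with $B_n=0$ and
$$g_n=g-\lambda|u_n-v|^{p-2}(u_n-v)\to g.$$

Let $\tilde\varphi$ be another proper convex lower semicontinuous functional with property (S). Given $r\in\partial\varphi(v)$, define $\langle g,z\rangle=\langle r,z\rangle+\int A(v,\nabla v)\cdot\nabla z$. The approximation just proved and (S) give $r\in\partial\tilde\varphi(v)$. Subdifferentials of such functionals are maximal monotone and determine them up to a constant [26]. So $\tilde\varphi=\varphi+\text{const}$.

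(iii) Let $u_n\rightharpoonup u$ be as in (S). Then $\varphi(u)<\infty$, because $\varphi_n(u_n)$ is bounded. For $v\in\operatorname{dom}\varphi$ take a recovery sequence $v_n$, and put $z^k=(1-1/k)(v-u)$. By (2.1),
$$E^v_k(x,y)=\big(x+\operatorname{med}(0,z^k,y-x),\ y-\operatorname{med}(0,z^k,y-x)\big),\qquad x,y\in V,$$
is an exchange. We check the hypotheses of Theorem 2.2; (b\*) is clear.

Fix $k$ and let $z_n=\operatorname{med}(0,z^k,v_n-u_n)$. Then $z_n\rightharpoonup z^k$ in $V$, so $\liminf_n\varphi_n(v_n-z_n)\ge\varphi(v-z^k)$. Since $v-z^k\to u$, lower semicontinuity gives (a\*).

The sets $Z_n=\{z_n\ne z^k\}$ lie in $\{v\ne u\}$, and $|Z_n|\to0$ because $1-1/k<1$. Almost everywhere on $Z_n$, $\nabla z_n$ equals $0$ or $\nabla(v_n-u_n)$. Monotonicity and the equi-integrability of $|A_n(u_n,\nabla v_n)|^{p'}$ give
$$\int_{Z_n}F_n\cdot\nabla z_n\le\int_{Z_n}|A_n(u_n,\nabla v_n)|\,|\nabla(v_n-u_n)|\to0.$$
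Outside $Z_n$ we have $\nabla z_n=\nabla z^k$ a.e. Also $z_n\to z^k$ in $L^\rho$, since $|z_n|\le|z^k|$. Lemma 2.7 now gives
$$\limsup_nf_n(u_n,u_n+z_n)\le(1-1/k)f(u,v).$$
This proves (c\*), so $u\in S(\infty)$. □

## 3. Applications

We keep the notation of Subsection 2.2 and conditions (P1)–(P3).

### 3.1. Parametric quasiequilibrium problems

Let $K_n(u)=\{v\in V:\psi_n^-(u)\le v\le\psi_n^+(u)\text{ q.e.}\}$, where the obstacles depend on $u$ in any way.

**Corollary 3.1.** *Let $(A_n,B_n)$ H-converge to $(A,B)$ and $g_n\to g$. Suppose that $u_n\in K_n(u_n)$, that $f_n(u_n,\cdot)\ge0$ on $K_n(u_n)$, and that $u_n\rightharpoonup u$. If $K_n(u_n)$ Mosco converges to a closed set $K(u)$, then $u\in K(u)$ and $f(u,\cdot)\ge0$ on $K(u)$.*

*Proof.* Apply Theorem 2.5(iii) to the indicator functions of $K_n(u_n)$. □

For these problems, (C) and (d) in [7, Corollary 3.1] can thus be replaced by H-convergence. Nothing is assumed about the set where the obstacles meet. In [22] the obstacles are fixed, and that set has nonempty interior and a negligible boundary in $\Omega$.

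### 3.2. Parametric variational inequalities with critical growth

Theorem 2.2 also reaches functionals outside $\mathcal L$. Consider the inequalities
$$\varphi_n(u+T_k(v-u))+\varphi_n(v-T_k(v-u))\le\varphi_n(u)+\varphi_n(v),\qquad k\in\mathbb N,\tag{3.1}$$
familiar from the work of Bénilan and Crandall [3]. They hold in $\mathcal L$, for integrals $\int h(x,\nabla v)\,dx$ with $0\le h\le\infty$, and for sums of these. In particular they hold for gradient constraints.

**Corollary 3.2.** *Let $A_n\to A$ and $B_n\to B$ pointwise, and let $g_n\to g$. Let $\varphi_n\colon V\to\mathbb R\cup\{\infty\}$ satisfy* (3.1) *and Mosco converge to a proper lower semicontinuous $\varphi$. If $u_n\in S(n)$ and $u_n\rightharpoonup u$, then $u\in S(\infty)$.*

*Proof.* Testing with one recovery sequence gives $\varphi(u)<\infty$. For $v\in\operatorname{dom}\varphi$ use a recovery sequence $v_n$ and the exchanges in (3.1). Conditions (a\*) and (b\*) follow as in Theorem 2.5(iii).

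Put $z=T_k(v-u)$, $z_n=T_k(v_n-u_n)$ and
$$D_n^v=(A_n(u_n,\nabla v_n)-F_n)\cdot\nabla(v_n-u_n)\ge0.$$
We have $z_n\to z$ weakly in $V$ and strongly in $L^\rho$, and $A_n(u_n,\nabla v_n)\to A(u,\nabla v)$ in $L^{p'}$. Hence
$$f_n(u_n,u_n+z_n)=\int\big[A(u,\nabla v)\cdot\nabla z+\beta_nz\big]-\langle g,z\rangle-\int_{\{|v_n-u_n|<k\}}D_n^v+o(1).$$

For $v=u$ we have $z=0$, and the last integral increases with $k$. So $\Lambda(u)\ge0$ forces $D_n^u\to0$ in measure. By (M2), $\nabla u_n\to\nabla u$ in measure. Therefore $F_n\to A(u,\nabla u)$ in measure and $\beta_n\rightharpoonup B(u,\nabla u)$.

For general $v$, Fatou's lemma applied to $D_n^v$ now yields $\limsup_nf_n(u_n,u_n+z_n)\le f(u,u+z)$. Letting $k\to\infty$ gives (c\*). □

**Example 3.3.** Here (d) can fail, and (3.1) cannot be omitted. Take $N\ge3$, $p=2$, $\rho=2N/(N-2)$, $A_n=\xi$, $B_n=-|s|^{\rho-2}s$ and $g_n=0$. Choose $z\in C_c^\infty(\mathbb R^N)$ with $\gamma=\int(|z|^\rho-|\nabla z|^2)>0$. For $x_0\in\Omega$ put $z_n=n^{(N-2)/2}z(n(\cdot-x_0))$, so that $z_n\rightharpoonup0$. Choose a small $e\in C_c^\infty(\Omega\setminus\{x_0\})$ with $-\gamma<f(e,0)<0$.

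The triangles $\operatorname{conv}\{0,e,e+z_n\}$ Mosco converge to $\operatorname{conv}\{0,e\}$. For large $n$,
$$f(e+z_n,e)=\gamma>0,\qquad f(e+z_n,0)=\gamma+f(e,0)>0.$$
So $e+z_n$ solves the problem on the triangle, while its weak limit $e$ does not solve the problem on the segment. Since (a), (b) and (C) hold, this $f$ violates (d).

### 3.3. Arbitrary sequences of obstacles

**Corollary 3.4.** *Let $A_n(x,\xi)$ H-converge to a monotone $A(x,\xi)$. Let $K_n=\{v\in V:\psi_n^-\le v\le\psi_n^+\text{ q.e.}\}$ be nonempty sets at bounded distance from $0$. There are a subsequence and $\varphi\in\mathcal L+V^*$ such that, for every $g\in V^*$, the solutions $u_n\in K_n$ of*
$$\int\big[A_n(\nabla u_n)\cdot\nabla(v-u_n)+|u_n|^{p-2}u_n(v-u_n)\big]\ge\langle g,v-u_n\rangle,\qquad v\in K_n,$$
*converge weakly along this subsequence to the unique solution $u$ of*
$$\int\big[A(\nabla u)\cdot\nabla(v-u)+|u|^{p-2}u(v-u)\big]+\varphi(v)\ge\varphi(u)+\langle g,v-u\rangle,\qquad v\in V.$$

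*Proof.* Condition (P4) is trivial. By (P2) with $s=0$ the problems are uniformly coercive, so the $u_n$ exist and are bounded. Theorem 2.5(i) applies to every weakly convergent subsequence. The limit problem has at most one solution by strict monotonicity. □

**Remark 3.5.** The integral part of $\varphi$ is needed even though the $\varphi_n$ are indicator functions. For the Laplacian in the critically perforated domains of [14], it is a positive multiple of $\int v^2\,dx$. Such a term cannot arise as a Mosco limit of indicator functions.

## 4. Concluding remarks

Theorem 2.2 needs neither convexity nor a linear structure, and it contains the theorem of [7]. For local convex constraint terms, Theorem 2.5 shows that hypotheses (a) and (b) serve to identify the limit, but are not needed for a limit problem to exist.

Compared with [1], [15] and [17], the operators need no potential. Compared with [10], [12] and [18], Dirichlet conditions are replaced by arbitrary members of $\mathcal L$. In their own settings those papers give finer information on the additional term, and [10] treats systems.

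Theorem 2.5 is restricted to scalar problems, and it does not cover the natural gradient growth considered in [6]. We do not know how far (P4) can be weakened in part (i).
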